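# Adaptive Sampling and the Identifiability Limit of Eigenvalue-based Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue-based detection with $K$ receivers and $N$ samples per receiver identifies a signal of SNR $\rho$ when $KN\rho^2>1$. This paper asks whether fewer samples suffice if the detector chooses, after each sample, which receiver and time instant to read next. We consider a fixed number of Gaussian sources on independent Rayleigh channels in white Gaussian noise, with $\rho$ the SNR of the strongest source. Arbitrarily many receivers and instants are available.

Every adaptive scheme with at most $M$ samples has $P_{fa}+P_{md}\ge1-O(\rho\sqrt M)$. If no single receiver or instant supplies more than $\rho^{-2+\kappa}$ samples, for a fixed $\kappa>0$, we obtain the exact limit: as $\rho\to0$, both error probabilities can vanish only if $M\rho^2\ge1-o(1)$. Near this limit, the samples read in the absence of a signal must almost fill a rectangle. As a by-product, estimating the norm of a large $n\times n$ sign matrix within $\varepsilon n$ takes $\Omega(\varepsilon^{-4})$ entry queries, even adaptively.

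## I. Introduction

Penna and Garello [1] analyzed the detector that thresholds the ratio of the extreme eigenvalues of a sample covariance matrix. From the phase transition of spiked models [2], [3], they derived the identifiability condition $\rho>1/\sqrt{KN}$. For several sources, they proposed applying it to the strongest one.

The condition involves only the *total* number of samples, so it can be read as a budget: detection costs $\rho^{-2}$ samples. For a complete $K\times N$ block, no test is reliable below this budget [4], [5]. A cooperative network, however, need not collect a complete block. It can drop receivers that appear uncorrelated with the others, recruit new ones, or abandon an instant whose first samples look weak. Two questions follow:

*a)* Can such choices lower the order $\rho^{-2}$ of the budget?

*b)* Can they lower its constant?

The results for complete blocks say little here. A scheme with $M$ samples can be run inside an $M\times M$ block, which gives a lower bound of order only $\rho^{-1}$. The usual second-moment calculation does not apply directly, because the sampling pattern depends on the noise.

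For Gaussian signals and Rayleigh channels, we answer *a)* negatively for all schemes. We answer *b)* negatively for all schemes that take at most $\rho^{-2+\kappa}$ samples from each receiver and each instant. This restriction is automatic in the regime of [1], where $K$ and $N$ are of order $1/\rho$. The proof bounds the likelihood ratio from below by means of a covariance matrix that is a local martingale under every sampling rule.

Sec. II gives the model. Sec. III answers *a)*, and Sec. IV answers *b)*. Sec. V draws consequences and compares them with earlier work, and Sec. VI concludes. Two technical proofs are in the Appendix.

## II. Detection with adaptive sampling

*Notational remark.* $\mathbf I$ is the identity, $e_u$ a coordinate vector, and $^H$ the conjugate transpose. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_4$ the entrywise $\ell^4$ norm. The matrix $|F|^2$ has entries $|F_{uv}|^2$.

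For a process $F$, $F_I$ is its increment over an interval $I$, and $F_t^*$ is the *entrywise* maximum of its modulus over $[0,t]$. Without a time index, the maximum is over the whole path. For a continuous martingale, $\langle G\rangle=\int dG\,dG^H$. BDG denotes the Burkholder–Davis–Gundy inequality.

### A. Signal model

The sample of receiver $k\le K$ at instant $n\le N$ is

$$
y_{kn}|_{\mathcal H_0}=v_{kn},\qquad
y_{kn}|_{\mathcal H_1}=\mu_{kn}+v_{kn},\qquad
\mu_{kn}=\sum_{p=1}^P\sqrt{\rho_p}\,h_{kp}s_{pn}.
$$

All $h_{kp}$, $s_{pn}$ and $v_{kn}$ are independent $\mathcal N_{\mathbb C}(0,1)$. The number $P$ is fixed, and $\rho_1\ge\dots\ge\rho_P>0$ are the mean SNRs. The detector may know these parameters and the noise power. The integers $K,N$ are arbitrary.

### B. Sampling schemes

A *scheme* reads distinct positions $(k_1,n_1),(k_2,n_2),\dots$, stops after $M$ of them, and decides between $\mathcal H_0$ and $\mathcal H_1$. Every choice, including when to stop, may depend on the samples already read and on an independent seed. Instants may be visited in any order.

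The *pattern* $\Omega$ is the $K\times N$ indicator matrix of the positions read. It satisfies

$$
\|\Omega\|\le\|\Omega\|_F=\sqrt M. \tag{1}
$$

A sequence of schemes is *reliable* if its false-alarm and missed-detection probabilities $P_{fa}$ and $P_{md}$ both tend to zero. For $\kappa\in(0,1)$, a scheme is *$\kappa$-spread* if every row and column of $\Omega$ contains at most $\rho_1^{-2+\kappa}$ ones.

### C. Likelihood ratio

Write $y_j$ and $\mu_j$ for the values at the $j$-th position. Each position is a function of the past, so the likelihood ratio of the record is

$$
\mathcal L=\mathrm E_{h,s}\exp\sum_{j\le M}\big(2\Re(\bar y_j\mu_j)-|\mu_j|^2\big). \tag{2}
$$

Throughout Secs. III and IV, the record is generated under $\mathcal H_0$. The task is to show that $\mathcal L$ is rarely small.

## III. Error probability analysis

### A. Reduction to a matrix martingale

Fix one source and write $\rho=\rho_p$. Call receivers and instants *nodes*, and number them in order of first use. This does not affect (2).

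Under $\mathcal H_0$, the $y_j$ are independent standard Gaussians. We can therefore write $\sqrt\rho\,y_j=\beta_{j\rho}-\beta_{(j-1)\rho}$, where $\beta$ is a complex Brownian motion with $d\beta\,d\bar\beta=dt$. Different sources use rescalings of one Brownian motion.

For $t\in[(j-1)\rho,j\rho)$, let $(a,b)$ be the two nodes of the $j$-th position. Starting from zero, and up to time $\rho M$, define

$$
dB=e_ae_b^T\,d\beta+e_be_a^T\,d\bar\beta,\qquad
dA=(e_ae_b^T+e_be_a^T)\,dt.
$$

Since no position is repeated,

$$
\|A_t\|\le\rho\|\Omega\|,\qquad \|A_I\|_F^2\le2|I|\min(\rho,|I|). \tag{3}
$$

The central object is the Hermitian solution of

$$
dC=C\,dB\,C,\qquad C_0=\mathbf I. \tag{4}
$$

While $C$ is positive definite, Itô's formula gives

$$
C_t^{-1}=\mathbf I-B_t+\int_0^t(C_{bb}\,e_ae_a^T+C_{aa}\,e_be_b^T)\,ds. \tag{5}
$$

The trace of $C$ is a positive local martingale, so it is almost surely bounded. By (5), $C^{-1}$ is then bounded too. Hence $C$ exists and is positive definite up to time $\rho M$.

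Matrix (5) is a variant of the Bethe Hessian [10]. Moving the diagonal so that a resolvent becomes a martingale is the method of random characteristics [11].

Define

$$
S=|C|^2,\qquad W_t=\|(S-\mathbf I)_t^*\|_F,\qquad z_t=\int_0^t\mathrm{tr}(C\,dB).
$$

Put $\delta_u=C_{uu}-1>-1$. Then $|S_{uu}-1|=|\delta_u|(2+\delta_u)\ge\max(|\delta_u|,\delta_u^2)$. Consequently,

$$
\|\delta^*\|\le W,\qquad \|(C-\mathbf I)^*\|_4^2\le W,\qquad
\langle z\rangle=2\int S_{ab}\,dt\le\|A\|_FW. \tag{6}
$$

**Lemma III.1.** *Lower bound on the likelihood ratio.* With the processes of each source evaluated at their final time,

$$
\log\mathcal L\ge\sum_{p=1}^P\Big[z-\|A\|_F(2W^2+PW)\Big]^{(p)}.
$$

*Proof.* For source $p$, collect the $h_{kp}$ and $\bar s_{pn}$ in a vector $x^{(p)}$ indexed by the nodes. Hats denote final values. In (2), change measure to independent $x^{(p)}\sim\mathcal N_{\mathbb C}(0,\hat C^{(p)})$ and apply Jensen's inequality.

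Under the new measure, the signal at $(a,b)$ has second moment

$$
\sum_p\rho_p\hat C^{(p)}_{aa}\hat C^{(p)}_{bb}+\Big|\sum_p\sqrt{\rho_p}\,\hat C^{(p)}_{ab}\Big|^2
\le\sum_p\rho_p\big(\hat C_{aa}\hat C_{bb}+P\hat S_{ab}\big)^{(p)}.
$$

The relative entropy of $\mathcal N_{\mathbb C}(0,\hat C)$ from the prior is $\mathrm{tr}(\hat C-\mathbf I)-\log\det\hat C$. Thus $\log\mathcal L$ is at least the sum over sources of

$$
\mathcal F=\mathrm{tr}(\hat B\hat C)-\mathrm{tr}(\hat C-\mathbf I)+\log\det\hat C-\int(\hat C_{aa}\hat C_{bb}+P\hat S_{ab})\,dt.
$$

Multiplying (5) by $\hat C$ and taking the trace shows that the first two terms equal $\int(C_{bb}\hat C_{aa}+C_{aa}\hat C_{bb})\,dt$. Itô's formula gives $\log\det\hat C=\hat z-\int C_{aa}C_{bb}\,dt$. Therefore

$$
\mathcal F=\hat z-\int(\hat C_{aa}-C_{aa})(\hat C_{bb}-C_{bb})\,dt-P\int\hat S_{ab}\,dt.
$$

The first integral is at most $2(\delta^*)^TA\delta^*\le2\|A\|_FW^2$. The second is at most $\|A\|_FW$. ∎

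### B. Evolution of the squared entries

Itô's formula applied to (4) gives

$$
dS=S\,dA\,S+dU,\qquad dU=X\,d\beta+\bar X\,d\bar\beta, \tag{7}
$$

where

$$
X_{uv}=C_{vu}C_{ua}C_{bv}+C_{uv}C_{va}C_{bu},\qquad \|X\|_F^2\le4(S^3)_{ab}. \tag{8}
$$

Related equations appear for spin glasses [12] and band matrices [13], where the variance profile is fixed in advance.

**Lemma III.2.** *The spectral norm of $S$ controls $W$.* Let $\theta\le\min(\rho M,\tau/\rho)$ be a stopping time. Suppose that $W$ is bounded by some constant, and $\|S\|\le s$, on $[0,\theta]$.

(i) $\mathrm EW_\theta^2$ is bounded by a constant depending only on $s$ and $\tau$.

(ii) If $W_\theta\le1$, then $\mathrm EW_\theta^2=O(\tau)$, with an absolute constant.

*Proof.* Stop all processes at $\theta$. Put $Z=S-\mathbf I$ and $\phi(t)=\mathrm E\|Z_t\|_F^2$.

Off the diagonal, $Z_{uv}^2=|C_{uv}|^4$. On it, $Z_{uu}^2$ is comparable to $\delta_u^2+\delta_u^4$. Doob's inequality, applied entry by entry, gives $\mathrm EW_t^2=O(\phi(t))$.

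The drift of $\|Z\|_F^2$ is $4(SZS)_{ab}+2\|X\|_F^2$. Let $q_u$ be the norm of column $u$ of $Z^*$. Since $a\ne b$, the identities

$$
SZS=Z+Z(S+\mathbf I)Z,\qquad S^3=\mathbf I+3Z+Z(S+2\mathbf I)Z
$$

bound both $(SZS)_{ab}$ and $(S^3)_{ab}$ by $3Z_{ab}+(s+2)q_aq_b$. Since $\|q\|=W$, integration over $I=[t,t']$ yields

$$
\phi(t')-\phi(t)\le O(s)\,\mathrm E\big[\|A_I\|_F(W_{t'}+W_{t'}^2)\big]. \tag{9}
$$

For (i), divide $[0,\tau/\rho]$ into $m$ equal intervals, so that $\|A_I\|_F^2\le2\tau/m$. For $m=m(s,\tau)$ large, (9) gives $1+\phi(t')\le2(1+\phi(t))$ on each interval. Hence $\phi\le2^m$.

For (ii), take $s=2$ and a single interval. Then $\mathrm EW^2\le O(\sqrt\tau)\,\mathrm EW$, and Cauchy–Schwarz finishes the proof. ∎

### C. Derivation of the bound on $P_{fa}+P_{md}$

**Theorem III.3.** *Order of the sample budget.* There is a constant $c_P$, depending only on $P$, such that every scheme that reads at most $M_0$ samples satisfies

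$$
P_{fa}+P_{md}\ge1-c_P\,\rho_1\sqrt{M_0}.
$$

*Proof.* We may assume $\tau=M_0\rho_1^2\le1$. For each source, stop the process if $W$ reaches $1$. By Lemma III.2(ii), this happens with probability $O(\tau)$. By (3) and (6), the stopped process satisfies

$$
\mathrm E|z|=O(\sqrt\tau),\qquad \mathrm E\,\|A\|_F(2W^2+PW)=O(P\tau).
$$

If no process is stopped, Lemma III.1 applies, and $(1-\mathcal L)_+\le(-\log\mathcal L)_+$. So the total variation distance between the laws of the record is

$$
\mathrm E(1-\mathcal L)_+\le c_P\sqrt\tau.\qquad∎
$$

## IV. Identifiability analysis

Without its noise term, (7) has the solution $S=(\mathbf I-A)^{-1}$, whatever the order of sampling. This solution stays bounded until $\|A\|$ approaches $1$. However, the noise term is of order one in Frobenius norm, and the scheme sees it while choosing $A$. We show that no spread scheme can make it matter in spectral norm.

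### A. Relevant results on matrix martingales

The first result is a continuous-time form of the matrix Freedman inequality [14], with a trace in place of the dimension as in [15]. Appendix A gives its short proof.

**Lemma IV.1.** *Matrix deviation bound.* Let $Q$ be a continuous square-integrable Hermitian martingale on a bounded interval, with $Q_0=0$. For $x,\sigma>0$ and $y=x^2/(2\sigma^2)$,

$$
\Pr\big(\exists t:\ \|Q_t\|\ge x,\ \|\langle Q\rangle_t\|\le\sigma^2\big)
\le\frac{2y}{e^y-1-y}\cdot\frac{\mathrm E\,\mathrm{tr}\langle Q\rangle}{\sigma^2}.
$$

Now fix $\tau,L>0$ and $\epsilon,\kappa\in(0,1)$. The matrix $S$ is positive definite by the Schur product theorem. Put

$$
\Delta=S^{-1}-(\mathbf I-A).
$$

Stop all processes at the first time $\theta$ at which one of the following holds:

$$
t=\rho M,\qquad t=\tau/\rho,\qquad \|A_t\|=1-\epsilon,\qquad W_t=L^2,\qquad \|\Delta_t\|=\epsilon/2. \tag{10}
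$$

Then

$$
(\epsilon/2)\,\mathbf I\preceq S^{-1}\preceq2\,\mathbf I,\qquad \|(C-\mathbf I)^*\|_4\le L. \tag{11}
$$

In the next two lemmas, the scheme is $\kappa$-spread and $\rho\to0$. Constants may depend on $\tau,L,\epsilon,\kappa$. Limits are uniform over schemes.

**Lemma IV.2.** *The noise has no preferred direction.* With $w$ ranging over real unit vectors,

$$
\xi=\sup_w\int_0^\theta\|X_tw\|^2dt\longrightarrow0\quad\text{in probability.}
$$

The proof is in Appendix B. The supremum is taken after the data are seen, which is what allows for adaptivity.

### B. Derivation of the limit of $S$

**Lemma IV.3.** *Convergence of the inverse.* $\sup_{t\le\theta}\|\Delta_t\|\to0$ in probability.

*Proof.* Put $dQ=S^{-1}dU\,S^{-1}$. By (7) and Itô's formula,

$$
\Delta=-Q+\int dQ\,S\,dQ.
$$

By (11), it suffices to show that $\|\langle Q\rangle\|$ and $\sup_t\|Q_t\|$ tend to zero.

The matrix $A_I$ has zero diagonal, and $S^*\le\mathbf I+(S-\mathbf I)^*$ entrywise. Hence (8) gives

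$$
\int_I\|X\|_F^2\,dt\le2\,\mathrm{tr}\big(A_I(S^*)^3\big)=O(\|A_I\|_F). \tag{12}
$$

In particular, $\mathrm{tr}\langle Q\rangle=O(1)$.

Divide $[0,\tau/\rho]$ into $m$ equal intervals. Let $\omega$ be the largest oscillation of $S^{-1}$, in spectral norm, within one interval. By (11), it is at most four times that of $S$.

On an interval $I$, the drift in (7) is entrywise between $0$ and $S^*A_IS^*$, whose norm is $O(m^{-1/2})$. For the martingale part, use BDG in the Frobenius norm, followed by (12):

$$
\mathrm E\omega^4=O\Big(m^{-2}+\sum_I\mathrm E\Big(\int_I\|X\|_F^2\,dt\Big)^2\Big)=O(m^{-1/2}).
$$

For a real unit vector $w$, we have $w^T\langle Q\rangle w\le8\int\|X_tS_t^{-1}w\|^2dt$. On each interval, replace $S_t^{-1}w$ by its value at the left endpoint. This gives

$$
\|\langle Q\rangle\|=O(m\xi+\omega^2).
$$

Let $\rho\to0$ and then $m\to\infty$. By Lemma IV.2, $\|\langle Q\rangle\|\to0$ in probability. Lemma IV.1, with $x$ fixed and $\sigma$ small, now gives $\sup_t\|Q_t\|\to0$. ∎

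### C. Derivation of the bound on $P_{md}$

**Theorem IV.4.** *Identifiability under adaptive sampling.* Fix $P$, $\tau>0$ and $\epsilon,\kappa,\gamma\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\rho_1$, all $K,N$, and every $\kappa$-spread scheme,

$$
P_{md}\ge c\Big[\Pr\big(\text{decision}=\mathcal H_0,\ M\rho_1^2\le\tau,\ \rho_1\|\Omega\|<1-\epsilon\ \big|\ \mathcal H_0\big)-\gamma\Big].
$$

In particular, if the scheme always reads at most $\tau\rho_1^{-2}$ samples with $\tau<1$, then

$$
P_{md}\ge c\,(1-P_{fa}-\gamma).
$$

*Proof.* Let $\mathcal E$ be the event that $M\rho_1^2\le\tau$ and $\rho_1\|\Omega\|<1-\epsilon$. Consider any source. Since $\rho=\rho_p\le\rho_1$, the scheme is also spread relative to $\rho$.

On $\mathcal E$, only the last two conditions in (10) can stop the process before time $\rho M$. By Lemma III.2(i) with $s=2/\epsilon$, the probability that $W_\theta=L^2$ is $O(L^{-4})$, with a constant *independent of $L$*. Choose $L$ to make it at most $\gamma/(3P)$. For this $L$, Lemma IV.3 makes the probability of $\|\Delta_\theta\|=\epsilon/2$ at most $\gamma/(3P)$ once $\rho_1$ is small.

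By (6), $\mathrm Ez_\theta^2\le\sqrt{2\tau}L^2$. So $z_\theta$ exceeds a fixed negative constant, except with probability $\gamma/(3P)$.

Take a union bound over the sources and apply Lemma III.1. There is $c>0$ with

$$
\Pr(\mathcal E\cap\{\mathcal L<c\}\mid\mathcal H_0)\le\gamma.
$$

The first claim follows because $P_{md}=\mathrm E[\mathcal L\,1_{\{\text{decision}=\mathcal H_0\}}\mid\mathcal H_0]$. For the second, use (1) and choose $\epsilon<1-\sqrt\tau$. ∎

## V. Setting the sample budget

### A. Budget as a function of the SNR

Theorem IV.4 also covers sequential schemes with no fixed budget. For every reliable sequence of $\kappa$-spread schemes with $\rho_1\to0$, and every $\epsilon>0$, it gives

$$
\Pr(M\rho_1^2<1-\epsilon\mid\mathcal H_0)\to0.
$$

The detector of [1] attains this limit. Read a complete block with $K/N\to\bar c\in(0,1)$ and $KN\rho_1^2\to\tau>1$. The normalized channel vectors are asymptotically orthonormal, so the largest population eigenvalue tends to

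$$
t_1=1+\sqrt{\tau\bar c}>1+\sqrt{\bar c}.
$$

By [3], the largest sample eigenvalue then tends to $t_1(1+\bar c/(t_1-1))$, which exceeds its noise-only limit $(1+\sqrt{\bar c})^2$. The smallest tends to $(1-\sqrt{\bar c})^2$ under both hypotheses. The ratio test is therefore reliable.

Among spread schemes, the optimal budget is thus $(1+o(1))\rho_1^{-2}$. It is attained without adaptivity and without knowing the noise power. The dominant-source rule of [1] is asymptotically exact in this model.

### B. Shape of an efficient pattern

**Theorem V.1.** *Near-optimal patterns are near-rectangles.* Fix $\eta>0$. Consider a reliable sequence of $\kappa$-spread schemes with $\rho_1\to0$ and $M\le(1+\eta)\rho_1^{-2}$. Under $\mathcal H_0$, with probability tending to one, the set of positions read differs from a set of the form (receivers) $\times$ (instants) in at most $(4\eta+o(1))M$ positions.

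*Proof.* By Theorem IV.4, $\|\Omega\|^2\ge(1-o(1))\rho_1^{-2}$ with probability tending to one. For each position $(k,n)$ read, form the rectangle

$$
\{k':\Omega_{k'n}=1\}\times\{n':\Omega_{kn'}=1\}.
$$

The sizes of these $M$ rectangles sum to at most $M^2$. The numbers of positions read within them sum to $\mathrm{tr}(\Omega\Omega^T)^2\ge\|\Omega\|^4$. Their average symmetric difference from the pattern is therefore at most

$$
2M\big(1-\|\Omega\|^4/M^2\big)\le(4\eta+o(1))M.\qquad∎
$$

### C. Complexity of estimating the largest singular value

**Theorem V.2.** *Entry queries.* There is an absolute constant $c_0>0$ such that the following holds for $0<\varepsilon<c_0$ and $n\ge1/(c_0\varepsilon^2)$. Suppose an algorithm adaptively reads entries of any $n\times n$ sign matrix and, with probability at least $2/3$, estimates its spectral norm within $\varepsilon n$. Then it needs at least $c_0\varepsilon^{-4}$ queries in the worst case.

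*Proof.* Take $P=1$, $K=N=n$ and $\rho=(\lambda\varepsilon)^2\le1$, where $\lambda$ is a large constant. Run the algorithm on $G_{ij}=\mathrm{sign}\,\Re y_{ij}$.

Under $\mathcal H_0$, $G$ has independent uniform signs. So $\|G\|=O(\sqrt n)\le\varepsilon n$ with probability at least $0.95$, if $c_0$ is small.

Under $\mathcal H_1$, put $m_{ij}=\Re(h_is_j)$. Then

$$
\mathrm E\,G_{ij}m_{ij}=\mathrm E\,m_{ij}\,\mathrm{erf}(\sqrt\rho\,m_{ij})\ge c'\sqrt\rho
$$

for an absolute $c'>0$. Terms in different rows and different columns are independent, so their sum has variance $O(n^3)$. The sum is also at most $\|G\|\|h\|\|s\|$. By Chebyshev's inequality, with probability at least $0.95$,

$$
\|G\|\ge c'\sqrt\rho\,n/4>3\varepsilon n.
$$

Thresholding the estimate at $2\varepsilon n$ gives $P_{fa}+P_{md}\le2/3+0.1$. Theorem III.3 then requires $\Omega(\rho^{-2})$ queries. ∎

### D. Comparison with previous results

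The limits in [4], [5] concern complete blocks. Thresholds given by the norm of a variance profile are known for estimation when the profile is block-structured and fixed beforehand [6], [7]. In Theorem IV.4, the pattern is unstructured and depends on the data.

Adaptive sensing was studied for positively correlated subsets of sensors in [8], and for exact matrix–vector queries in [9]. Neither model covers entrywise sampling with unknown channel phases.

For bounded symmetric matrices, eigenvalues can be approximated within $\varepsilon n$ from a random submatrix [16], using $\varepsilon^{-4}$ entries up to logarithmic factors [17]. An $\Omega(\varepsilon^{-4})$ lower bound is known for non-adaptive sketches [18]. The best earlier bound that we know for adaptive entry queries is $\Omega(\varepsilon^{-2})$; see [16]. Applied to the symmetric dilation of $G$, Theorem V.2 shows that the exponent four is optimal in that setting too.

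## VI. Conclusion

For Gaussian sources on Rayleigh channels, adaptive sampling cannot lower the order of the budget $\rho^{-2}$. For spread schemes it cannot lower the constant either, and an efficient pattern must essentially be a complete block.

The sharp constant is not proved for schemes that take $\rho^{-2+o(1)}$ samples from a single receiver or instant; Theorem III.3 still applies to them. We have also not determined the best error probabilities below the limit, where adaptivity may help.

## Appendix

### A. Proof of Lemma IV.1

Put $\lambda=x/\sigma^2$ and $Y=\lambda Q-\lambda^2\langle Q\rangle/2$. In an eigenbasis of $Y$, the second derivative of $\mathrm{tr}\,e^Y$ in a Hermitian direction $D$ is

$$
\sum_{i,j}|D_{ij}|^2\,\frac{e^{y_i}-e^{y_j}}{y_i-y_j}\le\mathrm{tr}(e^YD^2).
$$

So $\mathrm{tr}\,e^Y$ is a supermartingale. At any stopping time,

$$
\mathrm E\,\mathrm{tr}(e^Y-\mathbf I-Y)\le\tfrac12\lambda^2\,\mathrm E\,\mathrm{tr}\langle Q\rangle.
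$$

Stop when the largest eigenvalue of $Q$ first reaches $x$. If $\|\langle Q\rangle\|\le\sigma^2$ at that time, then $Y$ has an eigenvalue at least $y$. Apply Markov's inequality, and repeat for $-Q$. ∎

### B. Proof of Lemma IV.2

We approximate $C$ by Picard iterates. Their number will not grow as $\rho\to0$, so each iteration may lose logarithmic factors, or even part of a power of $\rho$.

All processes are stopped at $\theta$ and considered on $[0,\tau/\rho]$. Only $O(\rho^{-2})$ nodes can be used, and we discard the rest. We write $\alpha_1\lesssim\alpha_2$ if, for every $\eta>0$, the bound $\alpha_1\le\rho^{-\eta}\alpha_2$ holds with probability tending to one. This is meant simultaneously for all indices, times and vectors involved.

**1) Picard iterates.** For bounded adapted $F,G$, entry $(u,v)$ of $\int_IF\,dB\,G$ has quadratic variation at most $(|F^*|^2A_I|G^*|^2)_{uv}$. Summing BDG over the entries gives

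$$
\mathrm E\Big\|\Big(\int_IF\,dB\,G\Big)^*\Big\|_4^4
\le O(1)\,\mathrm E\Big[\|A_I\|_F^2\;\big\||F^*|^2\big\|^2\;\big\||G^*|^2\big\|^2\Big]. \tag{13}
$$

Here the maxima need only run to the end of $I$. Note that $\||F^*|^2\|\le\|F^*\|_4^2$. Also, $\||F^*|^2\|=O(1)$ whenever $\|(F-\mathbf I)^*\|_4=O(1)$.

Repeatedly bisect $[0,\tau/\rho]$ until the cells have length at most $\rho^2$. Let $G^\flat$ denote a process evaluated at the last grid point.

Start from $F^{(0)}=\mathbf I$. Given $F=F^{(k)}$, put

$$
G=\mathbf I+\int F\,dB\,F.
$$

Let $F^{(k+1)}$ be $G^\flat$, frozen at the preceding grid value as soon as $\|(G^\flat-\mathbf I)^*_t\|_4$ would exceed $L+1$. This process is adapted. If freezing has occurred by time $t$, then (11) gives $\|(G^\flat-C)_t^*\|_4>1$. So in all cases

$$
\|(F^{(k+1)}-C)_t^*\|_4\le(2L+1)\|(G^\flat-C)_t^*\|_4.
$$

Applying (3) and (13) on each cell gives $\mathrm E\|(C^\flat-C)^*\|_4^4=O(\rho)$. Moreover,

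$$
G-C=\int(F-C)\,dB\,F+\int C\,dB\,(F-C).
$$

Divide time into $m$ equal intervals. Let $d_k(j)$ be the $L^4$ norm of $\|(F^{(k)}-C)_t^*\|_4$ at the end of the $j$-th interval. By (13),

$$
d_{k+1}(j)\le O(m^{-1/4})\sum_{i\le j}d_k(i)+O(\rho^{1/4}).
$$

Fix $m$ so that the coefficient is at most $1/4$. Each iteration then halves $\max_j2^{-j}d_k(j)$, up to $O(\rho^{1/4})$. Hence

$$
\big(\mathrm E\|(F^{(k)}-C)^*\|_4^4\big)^{1/4}=O(2^{-k}+\rho^{1/4}). \tag{14}
$$

**2) Dyadic estimates.** Let $\mathcal D$ contain all intervals produced by the bisection. There are $O(\log(1/\rho))$ levels, and each grid interval $[0,t]$ is a union of that many members of $\mathcal D$. As in the Rademacher–Menshov inequality, every scalar step process $\phi$ on the grid satisfies

$$
(\phi^*)^2\lesssim|\phi_0|^2+\sum_{I\in\mathcal D}|\phi_I|^2. \tag{15}
$$

Next let $G$ be a matrix Brownian integral whose dimensions and coefficients are bounded by a power of $1/\rho$. Then, for all $t$,

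$$
\Big\|\sum_{I\in\mathcal D}G_{I\cap[0,t]}^HG_{I\cap[0,t]}\Big\|
\lesssim\|\langle G\rangle_t\|+\|\langle G^H\rangle_t\|+\rho^4. \tag{16}
$$

To see this, stack the increments of one level in a block column. Its Hermitian dilation has quadratic variation of norm at most $\max(\|\langle G\rangle_t\|,\|\langle G^H\rangle_t\|)$. Apply Lemma IV.1 with $x=\rho^{-\eta}\sigma$ and dyadic values $\sigma\ge\rho^2$. The failure probability is smaller than every power of $\rho$, so (16) holds simultaneously for polynomially many martingales.

**3) The iterates are tame.** Let $r_u(t)/\rho$ be the square root of the number of samples involving node $u$ that were started by time $t\wedge\theta$, or $1$ if there are none. Let $r$ be the final vector and $R=\mathrm{diag}(r)$. Then

$$
\|A_te_u\|\le r_u(t),\qquad \|r\|=O(1),\qquad \rho\le r_u\le\rho^{\kappa/2}. \tag{17}
$$

The last bound is the only use of the spread assumption.

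For an iterate $F$, write

$$
\tilde F=R^{1/2}FR^{1/2},\qquad
\Sigma=R^2+\sum_{I\in\mathcal D}\tilde F_I^{\,2},\qquad
f_t=|F_t^*|^2,\qquad g_t=|(F-\mathbf I)_t^*|^2.
$$

We have $\|f\|=O(1)$, and $f\le2\mathbf I+2g$ entrywise. Call $F$ *tame* if the following hold.

(T1) Column $u$ of $\sum_{I\in\mathcal D}|F_{I\cap[0,t]}|^2$ has norm $\lesssim r_u(t)$, for all $u,t$.

(T2) $\|\Sigma\|\lesssim\rho^\alpha$ for some constant $\alpha\in(0,\kappa]$.

By (15) and (17), these imply

$$
\|g_te_u\|\lesssim r_u(t),\qquad \Sigma_{uu}\lesssim r_u^2,\qquad
\|(\tilde Fx)^*\|^2\lesssim\rho^\alpha\|x\|^2. \tag{18}
$$

The identity is tame. Suppose $F$ is tame, and let $G$ be as in step 1. The next iterate has increments $G_{I\cap[0,s]}$, where $s$ is its freezing time. Since (16) holds at all times, it covers this case.

Column $u$ of the matrix with entries $\langle G_{uv}\rangle_t$ has norm at most

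$$
\|f_tA_tf_te_u\|\le O(1)\big(\|A_te_u\|+\|g_te_u\|\big)\lesssim r_u(t). \tag{19}
$$

Applying (16) to each entry proves (T1).

For (T2), the difficulty is that the final weights $r$ are not known in advance. Put $\Lambda=\rho^{-\alpha/3}$. For each power of two $\lambda\in[\rho/2,1]$, let $\Pi_t^\lambda$ project onto the nodes with $r_u(t)\ge\lambda/\Lambda$. These projections are adapted and increasing. Define

$$
G^{\lambda\mu}=\int\Pi^\lambda\,dG\,\Pi^\mu.
$$

Say that $u$ has class $\lambda$ if $\lambda\le r_u<2\lambda$, and let $t_u$ be the time at which it enters $\Pi^\lambda$. If $u,v$ have classes $\lambda,\mu$, then

$$
G_{uv}(t)=G_{uv}\big(t\wedge\max(t_u,t_v)\big)+G_{uv}^{\lambda\mu}(t).
$$

We bound the contributions of these *early* and *late* parts to the stacked weighted increments.

For the early part, (19) gives $\sum_vr_v\langle G_{uv}\rangle_{t_u}\lesssim r_u/\Lambda$. By (16), its squared Frobenius norm is

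$$
\lesssim\sum_{u,v}r_ur_v\big(\langle G_{uv}\rangle_{t_u}+\langle G_{uv}\rangle_{t_v}+\rho^4\big)\lesssim\Lambda^{-1}.
$$

For the late part, fix $\lambda,\mu$ and a unit vector $x$. Write $\sqrt\mu\,\Pi_t^\mu x=R^{1/2}\Pi_t^\mu x'$, where $x'$ does not depend on $t$ and $\|x'\|^2\le\Lambda$. We also have $\lambda\Pi^\lambda\preceq\Lambda R$. Evaluating the quadratic variation path by path gives

$$
\lambda\mu\,x^H\langle(G^{\lambda\mu})^H\rangle x
\le\Lambda\sum_u(Afr)_u\big((FR^{1/2}\Pi^\mu x')_u^*\big)^2
\le O(\Lambda)\,\|(\tilde F\Pi^\mu x')^*\|^2,
$$

because $(Afr)_u\le r_u\|fr\|=O(r_u)$.

Order the nodes by their time of entry into $\Pi^\mu$. Each $\Pi_t^\mu$ is then a union of logarithmically many dyadic blocks of nodes. Applying (18) to the restriction of $x'$ to each block gives

$$
\|(\tilde F\Pi^\mu x')^*\|^2\lesssim\rho^\alpha\|x'\|^2.
$$

The same argument bounds $\langle G^{\lambda\mu}\rangle$, by exchanging $\lambda$ and $\mu$. By (16), each pair of classes contributes squared spectral norm $\lesssim\Lambda^2\rho^\alpha$. There are only $O(\log^2(1/\rho))$ pairs.

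The next iterate therefore has

$$
\|\Sigma\|\lesssim\rho^\kappa+\Lambda^{-1}+\Lambda^2\rho^\alpha\lesssim\rho^{\alpha/3}.
$$

By induction, every fixed iterate is tame.

**4) Conclusion.** Let $F$ be a fixed iterate, and let $X(F)$ be (8) with $F$ in place of $C$. For a real unit vector $w$, put $\Phi=F\,\mathrm{diag}(w)F$. Then

$$
(X(F)w)_u=F_{ua}\Phi_{bu}+F_{bu}\Phi_{ua}.
$$

By (17) and (18),

$$
\int_0^\theta\|X(F)w\|^2dt\le2\sum_{u,v}(fA)_{uv}(\Phi_{uv}^*)^2
\lesssim\sum_{u,v}(A_{uv}+r_ur_v)(\Phi_{uv}^*)^2. \tag{20}
$$

We have $R^{1/2}\Phi R^{1/2}=\tilde FD\tilde F$, with $D=\mathrm{diag}(w)R^{-1}$. Expand each dyadic increment of this product into two terms. Then (15) and (18) give

$$
\sum_{u,v}r_ur_v(\Phi_{uv}^*)^2
\lesssim\sup_t\|\tilde F_t\|^2\,\mathrm{tr}(D\Sigma D)\lesssim\rho^\alpha.
$$

This handles the second term in (20). Since $A_{uv}\le\rho$, it also bounds by $\rho^{\alpha/2}$ the contribution to the first term from pairs with $r_ur_v\ge\rho^{1+\alpha/2}$.

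For the remaining pairs, only $u\ne v$ matters. Expanding $F$ around $\mathbf I$ and using Cauchy–Schwarz gives

$$
(\Phi_{uv}^*)^2\le O(1)\big[(w_u^2+w_v^2)g_{uv}+(g^2)_{uv}\big],
\qquad (g^2)_{uv}\lesssim r_ur_v.
$$

Their contribution is thus

$$
\lesssim\max_ur_u^2+\rho^{1+\alpha/2}\sum_{u,v}A_{uv}\lesssim\rho^{\alpha/2}.
$$

So (20) tends to zero in probability, uniformly in $w$.

Finally, $X$ is cubic in the entries of $C$. Replace its three factors one at a time. Each resulting term is bounded by the trace of $A$ times three matrices of squared entrywise maxima. One of these is $|(C-F)^*|^2$, and the other two have bounded spectral norm. Since $\|A\|_F=O(1)$,

$$
\int_0^\theta\|X(C)-X(F)\|_F^2\,dt=O\big(\|(C-F)^*\|_4^2\big).
$$

Use (14), letting first $\rho\to0$ and then $k\to\infty$. This proves $\xi\to0$. ∎
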